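\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Necessary and Sufficient Criteria for Asymptotic Consensus \\
in Dynamic Networks with Byzantine Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when agents with identifiers and a common clock can deterministically achieve
asymptotic consensus in $\IR^d$ if, at each step, an adversary picks from a known set the directed
communication graph and the links on which it corrupts messages.
For a known bound on delays, we give a finite necessary and sufficient criterion.
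It shows that an adversary that switches is no stronger than one that makes a single hidden choice.
When the corruptions come from a fixed set of Byzantine agents and $d\leq 2$, the criterion says that
each graph satisfies the 3-reach condition of static networks.
For $d\geq 3$, it suffices to test the graphs $d+1$ at a time, and this number is optimal.
For Byzantine agents, an unknown delay bound, and values that must be valid at all times,
we give an exact criterion on single graphs in every dimension.
\end{abstract}

\section{Asymptotic consensus in a multiagent system with faults}\label{sec:intro}

In the asymptotic consensus problem, agents start with values in $\IR^d$ and repeatedly
update them, so as to converge to one point in the convex hull of the initial values.
Sensor fusion, clock synchronization, and the gathering of mobile robots are typical applications.
In each of them links come and go, and some of the data that arrive may be wrong.

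The first difficulty is well understood when it occurs alone.
Charron-Bost~\cite{CB13} proved that, with bounded delays, linear averaging achieves asymptotic
consensus as soon as each communication graph is oriented towards some agent, the coordinator.
Orientation is already needed in a fixed network.
Her theorem thus says that changing the graph, and the coordinator with it, does no harm.

We ask whether this principle survives when agents or links lie.
There is reason for doubt.
In a known static network, the optimal algorithms compare the values relayed along prescribed
paths, and a missing message exposes a fault.
In a dynamic network no path can be prescribed, and a faulty agent can pass off its silence as a
missing link.

We answer the question for every set of graphs and faults, and in every dimension.
For Byzantine agents and a known delay bound, the principle holds in dimensions one and two and
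fails in all higher dimensions.
What causes the failure is that the agents do not know the graph; its variation in time is never an
additional obstacle.

\subsection{Time-varying topology, communication delays, and faults}\label{sec:model}

The set of agents is $[N]=\{1,\dots,N\}$, with $N\geq 2$.
All graphs are directed, have node set $[N]$, and contain all self-loops.
As in~\cite{CB13}, an edge $(i,j)$ means that $i$ \emph{hears}~$j$.

A \emph{scenario} is a triple $\sigma=(G,U,F)$, where $G$ is a graph, $U$ is a set of edges of $G$
other than self-loops, and $F$ is a proper subset of $[N]$.
The edges in $U$ are \emph{unsafe}, and the other edges of $G$ are \emph{safe}.
The agents in $F$ are \emph{faulty}, and the others are \emph{correct}.
Every edge $(i,j)$ with $j\in F$ and $i\neq j$ is required to be unsafe.
A \emph{network model} $\cM$ is any nonempty set of scenarios.

In an \emph{execution}, an adversary chooses the initial values $x_i(0)\in\IR^d$ of the correct agents
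and any sequence $\sigma(1),\sigma(2),\dots$ of scenarios in $\cM$ with the same set~$F$.
Step $t$ leads from time $t-1$ to time~$t$.
In this step each correct agent composes a message from its state, receives messages, and updates
its state, which includes a value $x_i(t)\in\IR^d$.
What $i$ receives from $j\neq i$ depends on $\sigma(t)$ as follows.
\begin{description}
\item[M1:] If $(i,j)$ is not an edge, then $i$ receives nothing.
\item[M2:] If $(i,j)$ is safe, then $i$ receives the message composed by $j$ at a step $\tau_{ij}(t)$
chosen by the adversary, with $t-\Delta<\tau_{ij}(t)\leq t$.
It receives nothing if $\tau_{ij}(t)\leq 0$.
\item[M3:] If $(i,j)$ is unsafe, then $i$ receives any message the adversary likes, or nothing.
\end{description}
The positive integer $\Delta$ is the \emph{delay bound}; executions with $\Delta=1$ are
\emph{delay-free}.

Algorithms are deterministic, with no restriction on memory, message size, or local computation.
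An agent knows $\cM$, its own identifier, the time, and the link on which each message arrives.
It is not told the current scenario.
The algorithm \emph{achieves asymptotic consensus} in an execution if the following hold.
\begin{description}
\item[Validity:] At all times, the values of the correct agents lie in the convex hull of the initial
values of the correct agents.
\item[Convergence:] The values of the correct agents converge to a common limit.
\end{description}

The main example is the \emph{Byzantine model} $(\cG,\cF)$, given by a nonempty set $\cG$ of graphs and
a nonempty family $\cF$ of proper subsets of $[N]$, such as all the sets of at most $f$ agents.
Its scenarios have $G\in\cG$, $F\in\cF$, and no unsafe edges besides those imposed by~$F$.
General models also allow corruptions that move from link to link at every step.

\subsection{The confusion and orientation criteria}\label{sec:criteria}

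Consider finitely many scenarios $\sigma_k=(G_k,U_k,F_k)$ in $\cM$, possibly with repetitions.
A \emph{confusion} of these scenarios gives, for each agent $i$, an equivalence relation $\sim_i$
on the set $\{k \mid i\notin F_k\}$, subject to one rule.
\begin{description}
\item[R:] If $k\sim_i l$ and $(i,j)$ is a safe edge of $\sigma_k$, then either $(i,j)$ is an unsafe
edge of $\sigma_l$, or it is a safe edge of $\sigma_l$ and $k\sim_j l$.
\end{description}
Agent $i$ \emph{confuses} a set of scenarios if their indices lie in one class of $\sim_i$.
We write $S_{kl}$ for the set of agents that confuse $\sigma_k$ and $\sigma_l$.
Informally, a confusion is a state of ignorance that the adversary can maintain for one more step,
hence forever.
Our first criterion consists of two conditions on $\cM$, both of which can be checked by a finite search.
\begin{description}
\item[H1:] In every confusion of $\sigma_0,\sigma_1,\sigma_2$, if $S_{02}$ and $S_{12}$ are nonempty,
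then they intersect.
\item[H2:] In every confusion of $\sigma_0,\dots,\sigma_d$, if all the sets $S_{kl}$ are nonempty, then
some agent confuses all $d+1$ scenarios.
\end{description}
Condition H2 is vacuous for $d=1$, and follows from H1 for $d=2$.
We measure disagreement by the \emph{radius} of the correct values, that is, the radius of the smallest
Euclidean ball containing them.

\begin{theorem}\label{thm:main}
For every network model $\cM$ and all $d,\Delta\geq 1$, the following are equivalent.
\begin{enumerate}
\item Some algorithm achieves asymptotic consensus in $\IR^d$ in all executions with delay
bound~$\Delta$.
\item For each set of at most $\max(3,d+1)$ scenarios of $\cM$, some algorithm achieves asymptotic
consensus in $\IR^d$ in the delay-free executions that repeat one of these scenarios forever.
\item Conditions H1 and H2 hold.
\end{enumerate}
In that case, the algorithm in (1) can be chosen to divide the radius by at least $2^d$ every
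$((5d+2)N+1)\Delta$ steps.
\end{theorem}

The radius is thus reduced to a fraction $\varepsilon$ of its initial value in
$O(\Delta N(d+\log(1/\varepsilon)))$ steps.
The term $N\log(1/\varepsilon)$ is needed in the worst case even without faults and
delays~\cite{FNS21}.
The algorithm relays all the information it has, and is not efficient in communication or local
computation.

In Byzantine models the criterion takes a graph-theoretic form.
Given $X\subseteq[N]$, a set $S$ is \emph{$X$-closed} in $G$ if it is nonempty, disjoint from $X$,
and its members hear only agents in $S\cup X$.
For $q\geq 2$, we introduce the following condition on a graph $G$, relative to $\cF$.
\begin{description}
\item[C$_q$:] For all $F,X_1,\dots,X_q\in\cF$, if $S_k$ is $(F\cup X_k)$-closed in $G$ for each $k$,
then $S_1\cap\dots\cap S_q\neq\emptyset$.
\end{description}
When $\cF=\{\emptyset\}$, each C$_q$ says that $G$ is oriented, as in condition~C of~\cite{CB13}.
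When $\cF$ consists of the sets of at most $f$ agents, C$_2$ is the \emph{3-reach} condition, which
characterizes scalar Byzantine consensus on a fixed and known graph~\cite{TV15,STV20}.

\begin{theorem}\label{thm:byz}
Consider a Byzantine model $(\cG,\cF)$ with a known delay bound.
\begin{enumerate}
\item For $d\leq 2$, asymptotic consensus in $\IR^d$ is solvable if and only if each graph in $\cG$
satisfies~C$_2$.
\item For $d\geq 3$, it is solvable if and only if it is solvable in $(\cG',\cF)$ for each nonempty
$\cG'\subseteq\cG$ with at most $d+1$ graphs.
The number $d+1$ cannot be lowered, even with at most one faulty agent.
\end{enumerate}
\end{theorem}

The averaging algorithm studied in~\cite{CB13} does not use the value of $\Delta$.
If the same is asked in the presence of Byzantine agents, the criterion bears on single graphs in every
dimension.

\begin{theorem}\label{thm:unknown}
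In a Byzantine model $(\cG,\cF)$, there is one algorithm that achieves asymptotic consensus in $\IR^d$,
with validity at all times, for all delay bounds if and only if each graph in $\cG$ satisfies C$_{d+1}$.
The algorithm depends only on $N$, $d$, and $\cF$.
\end{theorem}

This second algorithm is much simpler than the first.
For $d=1$, a message consists of a counter and at most $|\cF|$ intervals.
If moreover $\Delta$ is known, it can be tuned to halve the range of the correct values every
$(N-1)\Delta$ steps.

\subsection{Two extensions of the criteria}\label{sec:ext}

As in~\cite{CB13}, the orientation condition need only hold eventually and at a coarser time scale.
\begin{description}
\item[$\Diamond$C$_q$:] For some $T_0\geq 0$ and $\Phi\geq 1$, the union of the graphs of steps
$t+1,\dots,t+\Phi$ satisfies C$_q$ whenever $t\geq T_0$.
\end{description}

\begin{theorem}\label{thm:diamond}
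In a Byzantine model, the algorithm of Theorem~\ref{thm:unknown} achieves asymptotic consensus in $\IR^d$
in every execution that satisfies $\Diamond$C$_{d+1}$, without knowledge of $T_0$, $\Phi$, or $\Delta$.
\end{theorem}

The proof of Theorem~\ref{thm:main} is not tied to the convex hull.
Let the initial values range over any set.
A \emph{convex validity condition} assigns, to each set $F$ and each family of initial values of the
agents outside $F$, a nonempty compact convex subset of a fixed ball of radius $\rho$ in $\IR^d$.
In \emph{$\varepsilon$-agreement}, each correct agent must eventually decide on a point of this set, and
any two decisions must be within distance~$\varepsilon$.

A confusion is \emph{connected} if the pairs $\{k,l\}$ with $S_{kl}\neq\emptyset$ form a connected graph on
the indices.
A \emph{valuation} gives an initial value to each class of each relation $\sim_i$.
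It determines a validity set for each $\sigma_k$, by letting each agent $i\notin F_k$ start with the value of
its class containing~$k$.

\begin{theorem}\label{thm:validity}
Fix a network model, a known delay bound, and a convex validity condition.
Then $\varepsilon$-agreement is solvable for every $\varepsilon>0$ if and only if, for every valuation of
every connected confusion, the validity sets of the scenarios have a common point.
\end{theorem}

\subsection{Related work}

Without faults, Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} showed that approximate consensus is
solvable in a set of graphs exactly when each graph is oriented.
Their amortized midpoint algorithm~\cite{CFN16} halves the range every $N-1$ steps.
The algorithm of Theorem~\ref{thm:unknown} reduces to it when $d=1$, $\cF=\{\emptyset\}$, and phases have
length $N-1$.

Approximate Byzantine consensus goes back to Dolev et al.~\cite{DLPSW86}.
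On a fixed directed graph and for $d=1$, exact conditions are known for iterative algorithms with
one-hop~\cite{VTL12} and multi-hop~\cite{SV14} communication, and for unrestricted algorithms in the
synchronous~\cite{TV15} and asynchronous~\cite{STV20} cases.
The last two papers are the closest to Theorems~\ref{thm:byz} and~\ref{thm:unknown}.
Their algorithms rely on the knowledge of a fixed graph.
We take from them the idea of treating each candidate set of faulty agents separately.

For vectors on the complete graph, Mendes, Herlihy, Vaidya, and Garg~\cite{MHVG15} obtained the thresholds
$N>\max(3,d+1)f$ for synchronous exact consensus and $N>(d+2)f$ for asynchronous approximate consensus.
The use of intersections of convex hulls and of Helly-type arguments comes from their work.
Vaidya~\cite{Vai14} gave a necessary condition and a different sufficient condition for iterative
algorithms on a fixed incomplete graph.

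For dynamic networks with Byzantine agents, Maurer, Tixeuil, and D\'efago~\cite{MTD14} characterized
reliable communication between two agents, and Zhang and Tseng~\cite{ZT24} determined the degree needed
for scalar approximate consensus among anonymous agents.
Moving corruptions were studied for exact consensus in~\cite{SW89,BCGHSW07}.
We know of no earlier criterion that covers arbitrary sets of graphs in the presence of Byzantine agents
or corrupted links, even for $d=1$.

Our impossibility proofs follow the scenario technique of Fischer, Lynch, and Merritt~\cite{FLM86}.
Lemma~\ref{lem:stable} adapts the stationarity argument of~\cite{CB13}, with partitions of executions in
place of the supports of columns.
Intersecting the validity sets of similar configurations is the basis of the criterion of Civit et
al.~\cite{CGGKV23} for exact consensus on the complete graph.
Dimension-free contraction rules were introduced by F\"ugger and Nowak~\cite{FN18}, and we claim no novelty
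for the elementary Lemma~\ref{lem:center}.

\section{A selection rule for multiagent views}\label{sec:tools}

This section reduces approximate agreement to an intersection property of convex sets.
We use Helly's theorem in the following form: if any $d+1$ members of a family of compact convex subsets
of $\IR^d$, not necessarily distinct, have a common point, then the whole family has one~\cite{DGK63}.

\subsection{Centers of convex sets}

A nonempty compact convex set $K\subseteq\IR^d$ lies in a unique smallest ball.
We denote its center by $c(K)$ and its radius by $r(K)$.
The center is a convex combination of points of $K$ at distance $r(K)$ from it: otherwise a hyperplane would
separate it from these points, and moving it slightly towards them would give a smaller ball.
In particular, $c(K)\in K$.

\begin{lemma}\label{lem:center}
Let $K$ and $K'$ be nonempty compact convex sets with centers $c,c'$ and radii $r,r'$.
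\begin{enumerate}
\item If $K'\subseteq K$, then $\lVert c-c'\rVert^2\leq r^2-r'^2$.
\item If $K\cap K'\neq\emptyset$ and $K\cup K'$ has diameter at most $D$, then
$\lVert c-c'\rVert\leq\sqrt{2/3}\,D$.
For $d=1$, the bound improves to $D/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z\in K$ and $Z'\in K'$ be independent random points with means $c$ and $c'$, such that
$\lVert Z-c\rVert=r$ and $\lVert Z'-c'\rVert=r'$.
If $K'\subseteq K$, then
$$r^2\geq \mathbb{E}\lVert Z'-c\rVert^2=r'^2+\lVert c-c'\rVert^2\enspace,$$
which is (1).
For (2), we have
$$D^2\geq\mathbb{E}\lVert Z-Z'\rVert^2=r^2+r'^2+\lVert c-c'\rVert^2\enspace,$$
while a common point gives $\lVert c-c'\rVert^2\leq(r+r')^2\leq 2(r^2+r'^2)$.
For $d=1$, we use instead $D\geq r+r'+|c-c'|\geq 2|c-c'|$.
\end{proof}

\subsection{A criterion for contraction}\label{sec:runs}

In the \emph{full-information} algorithm, the state of an agent is its \emph{view}.
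The view of $i$ at time $0$ consists of $i$ and its initial value.
At step $t$, each correct agent sends its view at time $t-1$.
Its view at time $t$ consists of its previous view and of what it has just received from each other agent.

Fix a network model and a positive integer $R$.
A \emph{run} consists of the first $R$ steps of a delay-free execution of this algorithm.
We write $H(E)$ for the validity set of a run $E$.
Until Section~\ref{sec:validity}, it is the convex hull of the initial values of the correct agents.

Two runs are \emph{$t$-adjacent} if some agent is correct in both and has the same view in both at
time~$t$.
This relation is reflexive and symmetric, and it implies $t'$-adjacency for all $t'\leq t$.
The \emph{distance} between runs is the graph distance for $R$-adjacency.

\begin{proposition}\label{pro:select}
Let $L\geq 1$ be an integer.
Suppose that for every run $E$, the validity sets of any $d+1$ runs at distance at most $L$ from $E$ have a
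common point.
Then there is a map $y$ from views at time $R$ to $\IR^d$ such that, in every run $E$, the images of the
views of the correct agents lie in $H(E)$ and in a common ball of radius $r(H(E))/\sqrt{L}$.
\end{proposition}

\begin{proof}
For $0\leq \ell\leq L$, let $K_\ell(E)$ be the intersection of the sets $H(E')$ over the runs $E'$ at
distance at most $\ell$ from $E$.
It is compact and convex, and it is nonempty by Helly's theorem.
Let $V$ be the final view of a correct agent in some run.
We define $K_\ell(V)$ as the intersection of the sets $K_\ell(E)$ over all the runs $E$ in which this agent
is correct and has final view~$V$.
These runs are pairwise $R$-adjacent.
Hence, for each such $E$ and each $\ell<L$,
\begin{equation}\label{eq:nested}
K_{\ell+1}(E)\subseteq K_\ell(V)\subseteq K_\ell(E)\subseteq H(E)\enspace.
\end{equation}
We may therefore set
$$y(V)=\frac1L\sum_{\ell=0}^{L-1}c(K_\ell(V))
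\quad\mbox{and}\quad
z(E)=\frac1L\sum_{\ell=0}^{L-1}c(K_\ell(E))\enspace.$$
By convexity, $y(V)\in H(E)$.
Let $r_\ell=r(K_\ell(E))$.
Lemma~\ref{lem:center}(1) and~(\ref{eq:nested}) give
$$\lVert c(K_\ell(V))-c(K_\ell(E))\rVert^2\leq r_\ell^2-r(K_\ell(V))^2\leq r_\ell^2-r_{\ell+1}^2\enspace.$$
Since the squared norm is convex and the last terms telescope, we get
$\lVert y(V)-z(E)\rVert^2\leq r_0^2/L$.
Finally, $K_0(E)=H(E)$.
\end{proof}

\section{Convergence with faults, delays, and topological changes}\label{sec:proofs}

Section~\ref{sec:conf} shows that confusions describe exactly the ways in which executions can stay
indistinguishable.
Theorem~\ref{thm:main} is derived in Section~\ref{sec:known} and specialized to Byzantine models in
Section~\ref{sec:byz}.
Section~\ref{sec:unknown} treats an unknown delay bound.

\subsection{From confusions to executions and back}\label{sec:conf}

\begin{lemma}\label{lem:realize}
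Given an algorithm and a confusion with a valuation, there are delay-free executions $E_k$ with the
following properties: $E_k$ repeats $\sigma_k$ forever, its initial values are those of the valuation, and
agent $i$ goes through the same states in $E_k$ and $E_l$ whenever $k\sim_i l$.
\end{lemma}

\begin{proof}
We build the executions together, step by step.
The claim on states holds at time~$0$.
Assume it at time $t-1$, and consider an agent $i$, a class $Q$ of $\sim_i$, and an agent $j\neq i$.

Suppose that $(i,j)$ is safe in $\sigma_k$ for some $k\in Q$, and let $\mu$ be the message of $j$ at step $t$
of $E_k$.
Let $l\in Q$.
By rule~R, either $(i,j)$ is unsafe in $\sigma_l$, and we let it deliver $\mu$ in $E_l$; or it is safe and
$k\sim_j l$, so that it delivers $\mu$ by the induction hypothesis.
If $(i,j)$ is safe in no scenario of $Q$, we let it deliver nothing in those in which it is unsafe.

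Each index $l$ with $i\notin F_l$ belongs to exactly one class of $\sim_i$, so these choices do not conflict.
Agent $i$ receives the same messages in all the executions of $Q$, which proves the claim at time~$t$.
\end{proof}

Conversely, consider $m$ runs $E_k$.
We write $k\sim_i^t l$ if agent $i$ is correct in $E_k$ and $E_l$ and has the same view in both at time~$t$.

\begin{lemma}\label{lem:stable}
If $(m-1)N<t\leq R$, then there is a step $u$, with $t-(m-1)N\leq u\leq t$, such that the relations
$\sim_i^u$ form a confusion of the scenarios used by the $m$ runs at step $u$.
\end{lemma}

\begin{proof}
A view determines the earlier views of the same agent, so $\sim_i^u$ refines $\sim_i^{u-1}$.
A partition of a set with at most $m$ elements can be strictly refined at most $m-1$ times.
Among the $(m-1)N+1$ steps considered, there is thus a step $u$ such that $\sim_i^u$ and $\sim_i^{u-1}$
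coincide for all~$i$.

Let $k\sim_i^u l$, and let $(i,j)$ be safe at step $u$ of $E_k$.
Rule~R is trivial for $j=i$, so assume $j\neq i$.
Then $j$ is correct in $E_k$, and $i$ receives its view at time $u-1$.
Agent $i$ receives the same message from $j$ in $E_l$, so $(i,j)$ is an edge at step $u$ of $E_l$.
If it is safe there, then $j$ is correct in $E_l$ and has the same view at time $u-1$.
Hence $k\sim_j^{u-1}l$, and $k\sim_j^u l$ by the choice of~$u$.
\end{proof}

\subsection{Convergence with a known delay bound}\label{sec:known}

Condition H1 allows us to shorten chains of adjacent runs by going back in time.

\begin{lemma}\label{lem:shortcut}
Assume H1, and let $2Nh<R$ for an integer $h\geq 0$.
Any two runs at distance at most $2^h$ are $(R-2Nh)$-adjacent.
\end{lemma}

\begin{proof}
Suppose that $E_0$ and $E_1$ are both $t$-adjacent to $E_2$, where $t>2N$.
Lemma~\ref{lem:stable} with $m=3$ gives a confusion at a step $u$ with $t-2N\leq u\leq t$.
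Since $u\leq t$, the sets $S_{02}$ and $S_{12}$ of this confusion are nonempty.
By H1 they share an agent, so $E_0$ and $E_1$ are $u$-adjacent, hence $(t-2N)$-adjacent.

A walk of length $2^a$ for $t$-adjacency, with $a\geq1$, therefore yields a walk of length $2^{a-1}$ for
$(t-2N)$-adjacency with the same ends.
As adjacency is reflexive, the two given runs are joined by a walk of length exactly $2^h$.
We halve it $h$ times.
\end{proof}

\begin{proposition}\label{pro:phase}
Assume H1 and H2, and let $L=4^d$ and $R=(5d+2)N+1$.
Then the hypothesis of Proposition~\ref{pro:select} holds.
\end{proposition}

\begin{proof}
Let $E_0,\dots,E_d$ be at distance at most $L$ from some run.
Their mutual distances are at most $2^{2d+1}$, and $R-2N(2d+1)=dN+1$.
By Lemma~\ref{lem:shortcut}, they are pairwise $(dN+1)$-adjacent.
Lemma~\ref{lem:stable} with $m=d+1$ and $t=dN+1$ now gives a confusion in which all the sets $S_{kl}$ are
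nonempty.
By H2, some agent is correct in all of $E_0,\dots,E_d$ and has the same view in all of them at some time.
It then has the same initial value in all of them, and this value lies in each $H(E_k)$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.
The implication $(1)\Rightarrow(2)$ is immediate.

\paragraph{Proof of $(3)\Rightarrow(1)$.}
Suppose first that $\Delta=1$, and divide time into phases of $R=(5d+2)N+1$ steps.
In each phase, the agents start the full-information algorithm afresh, with their current values as initial
values.
They keep these values until the end of the phase, and then replace them by the images of their views under
the map $y$.
Each phase is a run.
By Propositions~\ref{pro:select} and~\ref{pro:phase}, the new correct values lie in the convex hull of the
old ones, and their radius is divided by at least $2^d$.
The successive hulls are nested compact sets whose radii tend to zero, which gives validity and convergence.

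For general $\Delta$, each step of this algorithm is simulated by a block of $\Delta$ steps.
An agent sends the same message throughout the block, and retains only what it receives in the last step.
By M2, a safe edge of that step delivers a message composed within the block.
So the block acts as one delay-free step, whose scenario is that of its last step. \qed

\paragraph{Proof of $(2)\Rightarrow(3)$.}
Suppose that H1 fails, so that some confusion has $S_{02}$ and $S_{12}$ nonempty and disjoint.
We define new relations: the agents of $S_{02}$ confuse only $\sigma_0$ with $\sigma_2$, those of $S_{12}$
confuse only $\sigma_1$ with $\sigma_2$, and the other agents confuse no two scenarios.
Rule~R concerns one pair of indices at a time, so this is again a confusion.
Give a value $a$ to the classes containing $0$, and a value $b\neq a$ to all others.
In the executions of Lemma~\ref{lem:realize}, validity forces the limit $a$ in $E_0$ and the limit $b$ in
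$E_1$.
In $E_2$, the agents of $S_{02}$ then converge to $a$ and those of $S_{12}$ to $b$.
No algorithm therefore works for these three scenarios.

Suppose now that a confusion of $\sigma_0,\dots,\sigma_d$ violates H2.
Let $v_0,\dots,v_d$ be the vertices of a simplex in $\IR^d$, and let $B_k$ be the facet opposite to $v_k$.
These facets have no common point.
Each class of each relation $\sim_i$ omits some index $k$, and we give it the value $v_k$.
Consider the executions of Lemma~\ref{lem:realize}.
No correct agent starts with $v_l$ in $E_l$, so the limit in $E_l$ lies in $B_l$.
As every $S_{kl}$ is nonempty, the $d+1$ limits are equal, a contradiction. \qed

\subsection{Byzantine models}\label{sec:byz}

In a Byzantine model, an edge $(i,j)$ with $i\neq j$ is safe exactly when $j$ is correct.
We denote a scenario by $(G,F)$.

\begin{lemma}\label{lem:closed}
In a confusion in a Byzantine model, each nonempty set $S_{kl}$ is $(F_k\cup F_l)$-closed in both $G_k$
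and $G_l$.
\end{lemma}

\begin{proof}
The set $S_{kl}$ is disjoint from $F_k\cup F_l$.
Suppose that $i\in S_{kl}$ hears $j\notin F_k\cup F_l$ in $G_k$.
The edge $(i,j)$ is safe in $\sigma_k$ and cannot be unsafe in $\sigma_l$, so $j\in S_{kl}$ by rule~R.
The argument for $G_l$ is symmetric.
\end{proof}

\begin{proposition}\label{pro:local}
The model $(\cG,\cF)$ satisfies H1 if and only if each graph in $\cG$ satisfies C$_2$.
\end{proposition}

\begin{proof}
If $S_{02}$ and $S_{12}$ are nonempty, they are respectively $(F_2\cup F_0)$-closed and
$(F_2\cup F_1)$-closed in the same graph $G_2$, by Lemma~\ref{lem:closed}.
Condition C$_2$ for $G_2$ makes them intersect.

Conversely, suppose that $G\in\cG$ has disjoint sets $S_0$ and $S_1$, where $S_k$ is $(F\cup X_k)$-closed
and $F,X_0,X_1\in\cF$.
Take $\sigma_0=(G,X_0)$, $\sigma_1=(G,X_1)$, and $\sigma_2=(G,F)$.
Let the agents of $S_k$ confuse $\sigma_k$ with $\sigma_2$, and let all other classes be singletons.
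Closedness gives rule~R, and this confusion violates H1.
\end{proof}

Since H1 implies H2 for $d\leq2$, the first part of Theorem~\ref{thm:byz} follows from
Theorem~\ref{thm:main} and Proposition~\ref{pro:local}.
For any $d$, a failure of H1 is witnessed by one graph, and a failure of H2 by at most $d+1$ graphs.
This proves the equivalence in the second part.
The optimality of $d+1$ is Proposition~\ref{pro:sharp} below.

\subsection{Convergence with an unknown delay bound}\label{sec:unknown}

We first show that the condition in Theorem~\ref{thm:unknown} is necessary.
Suppose that $G\in\cG$ has sets $S_0,\dots,S_d$ with no common agent, where $S_k$ is $(F\cup X_k)$-closed and
$F,X_0,\dots,X_d\in\cF$.
We use again the vertices $v_k$ and the opposite facets $B_k$ of a simplex.
Each agent $i\notin F$ starts with a vertex $v_k$ such that $i\notin S_k$.
Thus the agents of $S_k$ start in $B_k$.
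Let $E$ be the delay-free execution with constant graph $G$ in which the agents of $F$ are faulty and silent.

Fix $k$ and a time $T$, and define an execution $E'$ with constant graph $G$, faulty set $X_k$, and delay
bound $T+1$ as follows.
The agents of $S_k$ start as in $E$, and the other correct agents start anywhere in $B_k$.
We put $\tau_{ij}(t)=t-T$ for $j\in F\setminus X_k$, so that nothing is received from these agents up to
time~$T$.
The other safe edges have no delay.
The agents of $X_k$ send to $S_k$ whatever $S_k$ receives from them in~$E$.

The set $S_k$ hears only $S_k\cup F\cup X_k$.
By induction on time, its members have the same states in $E$ and $E'$ up to time $T$.
Validity in $E'$ then gives $x_i(T)\in B_k$ for all $i\in S_k$.
As $T$ and $k$ are arbitrary, the common limit in $E$ lies in all the facets, which is impossible.

\medskip
We turn to the algorithm.
It proceeds in phases, the $p$-th of which has $p$ steps.
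Consider a phase leading from time $s$ to time $e$.
For each $X\in\cF$ with $i\notin X$, agent $i$ maintains a polytope $P_i^X$, which collects the values it
would trust if $X$ were the set of faulty agents.
\begin{enumerate}
\item Initially, $P_i^X(s)=\{x_i(s)\}$.
\item At step $t$, agent $i$ sends the phase number and its polytopes $P_i^X(t-1)$, each labeled with $X$.
It discards incoming messages that are malformed or carry another phase number.
\item The polytope $P_i^X(t)$ is the convex hull of $P_i^X(t-1)$ and of the polytopes labeled $X$ that $i$
has just received from agents outside $X$.
\item The value of $i$ is unchanged before time $e$, and $x_i(e)=c(K_i)$, where $K_i=\bigcap_X P_i^X(e)$.
\end{enumerate}
The set $K_i$ contains $x_i(s)$, so the last rule makes sense.
Let $F$ be the actual set of faulty agents.
By induction on $t$, the polytope $P_i^F(t)$ of each correct agent lies in the convex hull of the correct
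values at time~$s$.
The same then holds for $K_i$.
Hence the algorithm satisfies validity whatever the graphs and the delays are.

\begin{proposition}\label{pro:flood}
If the graphs of the phase satisfy C$_{d+1}$ and $e-s\geq d(N-1)\Delta$, then the sets $K_i$, $i\notin F$,
have a common point.
\end{proposition}

\begin{proof}
By Helly's theorem, it suffices to find a point common to $d+1$ polytopes $P_{i_k}^{X_k}(e)$,
$0\leq k\leq d$, where $i_k\notin F\cup X_k$.
For $s\leq t\leq e$, let
$$S_k(t)=\{\,j\notin F\cup X_k \mid P_j^{X_k}(t)\subseteq P_{i_k}^{X_k}(e)\,\}\enspace.$$
This set contains $i_k$, and it can only grow as $t$ decreases.
If an agent $j$ belongs to all the sets $S_k(s)$, then $x_j(s)$ is the required point.
Assume that there is no such agent.
Then at no time do the sets $S_k(t)$ have a common agent, so
$$\nu(t)=\sum_{k=0}^d|S_k(t)|\leq dN\enspace.$$

Let $s+\Delta\leq t\leq e$.
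By C$_{d+1}$, some $S_k(t)$ is not $(F\cup X_k)$-closed in the graph of step~$t$.
So at this step some $j\in S_k(t)$ hears an agent $l\notin S_k(t)\cup F\cup X_k$.
The message it receives was composed at a step $\tau$ with $s\leq t-\Delta<\tau\leq t$, and is not discarded.
Therefore
$$P_l^{X_k}(t-\Delta)\subseteq P_l^{X_k}(\tau-1)\subseteq P_j^{X_k}(t)\subseteq P_{i_k}^{X_k}(e)\enspace,$$
that is, $l\in S_k(t-\Delta)$.
This proves $\nu(t-\Delta)>\nu(t)$.
From $\nu(e)\geq d+1$ we obtain $\nu(s)\geq d+1+d(N-1)=dN+1$, a contradiction.
\end{proof}

Whatever $\Delta$ is, all but finitely many phases are long enough for Proposition~\ref{pro:flood}.
By Lemma~\ref{lem:center}(2), each of them multiplies the diameter of the correct values by at most
$\sqrt{2/3}$, and by at most $1/2$ if $d=1$.
Since the successive hulls are nested, the values converge to a common limit, and
Theorem~\ref{thm:unknown} is proved.
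When $\Delta$ is known, all phases can be given the length $d(N-1)\Delta$.

\section{Generalizations and remarks}

We prove the two extensions stated in Section~\ref{sec:ext}, and then apply the criteria to some examples.

\subsection{Eventual orientation over windows}

Assume $\Diamond$C$_{d+1}$, and let $W=\Phi+\Delta-1$.
We claim that the conclusion of Proposition~\ref{pro:flood} holds for each phase with $s\geq T_0$ and
$e-s\geq d(N-1)W$.

Keep the notation and the contradiction hypothesis of its proof, and let $s+W\leq t\leq e$.
Some $S_k(t)$ is not $(F\cup X_k)$-closed in the union of the graphs of steps $t-\Phi+1,\dots,t$.
So some $j\in S_k(t)$ hears an agent $l\notin S_k(t)\cup F\cup X_k$ at one of these steps.
The message was composed at a step $\tau>t-\Phi+1-\Delta=t-W$.
The same chain of inclusions gives $l\in S_k(t-W)$.
Hence $\nu(t-W)>\nu(t)$, and the count ends as before.

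All but finitely many phases are of this kind, and validity holds in the others.
Theorem~\ref{thm:diamond} follows.

\subsection{Other validity conditions}\label{sec:validity}

We prove Theorem~\ref{thm:validity}.
Suppose that $\varepsilon$-agreement is solvable, and apply Lemma~\ref{lem:realize} to a valuation of a
connected confusion of $m$ scenarios.
Decisions in one execution are within distance $\varepsilon$ of each other, and $E_k$ and $E_l$ share a
decision when $S_{kl}\neq\emptyset$.
By connectedness, any decision is within distance $m\varepsilon$ of each of the $m$ validity sets.
If this holds for all $\varepsilon>0$, these compact sets have a common point.

Conversely, assume the intersection property.
The simulation in Section~\ref{sec:known} allows us to take $\Delta=1$.
Choose a positive integer $L\geq 4\rho^2/\varepsilon^2$, and let $R=(d+1)LN+1$.
Consider $d+1$ runs at distance at most $L$ from a run $E$.
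Together with shortest paths joining them to $E$, they form a family of at most $(d+1)L+1$ runs, which is
connected for $R$-adjacency.
Lemma~\ref{lem:stable} with $t=R$ turns this family into a connected confusion.
Equal views contain equal initial values, so the initial values of the runs form a valuation of it.
The validity sets of the runs thus have a common point.
Proposition~\ref{pro:select} now provides valid decisions at mutual distance at most
$2\rho/\sqrt L\leq\varepsilon$, which completes the proof.

\subsection{Examples}\label{sec:examples}

\paragraph{Graphs that are harmless separately.}
Let $d\geq3$.
There are $d+3$ agents: the \emph{hubs} $h_0,\dots,h_d$, and two further agents $a$ and $b$.
At most one agent is faulty.
For $0\leq n\leq d$, the graph $\Gamma_n$ has the following edges besides the self-loops:
\begin{itemize}
\item every agent hears every hub;
\item $h_0$ hears $a$, and $h_1$ hears $b$;
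\item $h_n$ hears both $a$ and $b$.
\end{itemize}

\begin{proposition}\label{pro:sharp}
With a known delay bound, asymptotic consensus in $\IR^d$ is solvable for every nonempty proper subset of
$\{\Gamma_0,\dots,\Gamma_d\}$, but not for the whole set.
\end{proposition}

\begin{proof}
Take $\sigma_k=(\Gamma_k,\{h_k\})$ for $0\leq k\leq d$.
Let $h_k$ confuse all the scenarios except $\sigma_k$, let $a$ confuse all except $\sigma_0$, and let $b$
confuse all except $\sigma_1$.
Rule~R holds for the edges towards hubs, since they are present in all the graphs and a hub confuses any two
scenarios in which it is correct.
Agent $h_k$ is faulty in $\sigma_k$, so the only other edges to check are $(h_0,a)$ and $(h_1,b)$.
They are present in all the graphs, and $a$ and $b$ confuse whatever $h_0$ and $h_1$ respectively do.
In this confusion, any two scenarios are confused by a hub, and no agent confuses them all.
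So H2 fails for the whole set.

Now omit a graph $\Gamma_m$.
An $X$-closed set contains all the hubs outside $X$, and there are at least four hubs.
Hence each graph satisfies C$_2$, and H1 holds.
Consider a confusion of $d+1$ scenarios in which all the sets $S_{kl}$ are nonempty.
By Lemma~\ref{lem:closed}, each hub confuses all the scenarios in which it is correct.
We are done if some hub is correct in all of them.
Otherwise, we can number the scenarios so that $F_k=\{h_k\}$, and then $a$ and $b$ are always correct.

Rule~R for $(h_0,a)$ shows that $a$ confuses all the scenarios other than $\sigma_0$.
Likewise, $b$ confuses all those other than $\sigma_1$.
The graph of $\sigma_m$ is some $\Gamma_n$ with $n\neq m$.
In $\sigma_m$, the hub $h_n$ is correct and hears $a$ and $b$.
By rule~R, both $a$ and $b$ confuse all the scenarios other than $\sigma_n$.
By transitivity, $a$ confuses all $d+1$ scenarios if $n\neq0$, and $b$ does if $n=0$.
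So H2 holds, and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{The complete graph.}
Let at most $f$ agents be faulty, where $1\leq f<N$.
In the complete graph, the only possible $X$-closed set is $[N]\setminus X$, so C$_q$ holds exactly when
$N>(q+1)f$.
Theorem~\ref{thm:unknown} gives the threshold $N>(d+2)f$.
With a known delay bound, the threshold is $N>\max(3,d+1)f$.
Indeed, H1 amounts to $N>3f$.
For $d\geq2$, condition C$_d$ implies H2, by Lemma~\ref{lem:closed} applied to $S_{01},\dots,S_{0d}$.
If $3f<N\leq(d+1)f$, we violate H2 by covering $[N]$ with faulty sets $F_0,\dots,F_d$ and letting each agent
confuse all the scenarios in which it is correct.
The two thresholds are those of~\cite{MHVG15}.
In particular, knowing the delay bound can matter as soon as $d\geq2$, whereas for $d=1$ it matters in no
Byzantine model.

\paragraph{Moving corruptions.}
Let the graph be complete and all agents be correct.
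At each step, each agent $i$ has up to $f\geq 1$ unsafe edges $(i,j)$, chosen anew.
We claim that, with a known delay bound, asymptotic consensus in $\IR^d$ is solvable exactly when
$$N>\max(4,d+1)\,f\enspace.$$

By rule~R, a nonempty set $S_{kl}$ omits at most $2f$ agents, so H1 holds if $N>4f$.
If $N\leq4f$, split the agents into nonempty sets $S_0$ and $S_1$ of size at most $2f$.
Let the agents of $S_k$ confuse $\sigma_k$ with $\sigma_2$, and make each of their edges towards the other set
unsafe in one of these two scenarios.
This violates H1.

Assume from now on that $N>4f$.
If $N\leq(d+1)f$, split the agents into sets $T_0,\dots,T_d$ of size at most $f$.
Let the unsafe edges of $\sigma_k$ be the edges $(i,j)$ with $j\in T_k$ and $i\neq j$, and let the agents of
$T_k$ confuse all the scenarios except $\sigma_k$.
This is a confusion with $S_{kl}=[N]\setminus(T_k\cup T_l)\neq\emptyset$ for $k\neq l$, so H2 fails.

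Conversely, in a confusion that violates H2, take a minimal set of scenarios that no agent confuses.
Its size $m$ satisfies $3\leq m\leq d+1$.
For each $\sigma_k$ in this set, let $T_k$ be the set of agents that confuse the other $m-1$.
The sets $T_k$ are nonempty by minimality, and disjoint by transitivity.
If $i\in T_k$ and $(i,j)$ is safe in these $m-1$ scenarios, then $j\in T_k$.
Hence $N-|T_k|\leq(m-1)f$.
Summing over $k$ gives $(m-1)N\leq m(m-1)f$, so $N\leq(d+1)f$.
This proves the claim.

\paragraph{Validity of the limit only.}
The impossibility proofs for Theorems~\ref{thm:main} and~\ref{thm:byz} use only the validity of the limit, so
these theorems also hold for this weaker specification.
The same is then true of Theorem~\ref{thm:unknown} for $d=1$.
For $d\geq2$, its impossibility proof uses validity at finite times, and we do not determine the criterion
for an unknown delay bound when only the limit has to be valid.

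\begin{thebibliography}{99}

\bibitem{BCGHSW07}
M.~Biely, B.~Charron-Bost, A.~Gaillard, M.~Hutle, A.~Schiper, and J.~Widder.
Tolerating corrupted communication. In \emph{Proc. PODC}, 2007.

\bibitem{CB13}
B.~Charron-Bost.
Orientation and connectivity based criteria for asymptotic consensus. arXiv:1303.2043, 2013.

\bibitem{CFN15}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Approximate consensus in highly dynamic networks: The role of averaging algorithms.
In \emph{Proc. ICALP}, 2015. arXiv:1408.0620.

\bibitem{CFN16}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Amortized averaging algorithms for approximate consensus. arXiv:1512.04222, 2015.

\bibitem{CGGKV23}
P.~Civit, S.~Gilbert, R.~Guerraoui, J.~Komatovic, and M.~Vidigueira.
On the validity of consensus. In \emph{Proc. PODC}, 2023.

\bibitem{DGK63}
L.~Danzer, B.~Gr\"unbaum, and V.~Klee.
Helly's theorem and its relatives. In \emph{Proc. Sympos. Pure Math.}, volume~7. AMS, 1963.

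\bibitem{DLPSW86}
D.~Dolev, N.~Lynch, S.~Pinter, E.~Stark, and W.~Weihl.
Reaching approximate agreement in the presence of faults. \emph{J. ACM}, 33(3), 1986.

\bibitem{FLM86}
M.~Fischer, N.~Lynch, and M.~Merritt.
Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1, 1986.

\bibitem{FN18}
M.~F\"ugger and T.~Nowak.
Fast multidimensional asymptotic and approximate consensus. In \emph{Proc. DISC}, 2018.

\bibitem{FNS21}
M.~F\"ugger, T.~Nowak, and M.~Schwarz.
Tight bounds for asymptotic and approximate consensus. \emph{J. ACM}, 68(6), 2021. arXiv:1705.02898.

\bibitem{MTD14}
A.~Maurer, S.~Tixeuil, and X.~D\'efago.
Reliable communication in a dynamic network in the presence of Byzantine faults. arXiv:1402.0121, 2014.

\bibitem{MHVG15}
H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~Garg.
Multidimensional agreement in Byzantine systems. \emph{Distributed Computing}, 28(6), 2015.

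\bibitem{STV20}
D.~Sakavalas, L.~Tseng, and N.~Vaidya.
Asynchronous Byzantine approximate consensus in directed networks.
In \emph{Proc. PODC}, 2020. arXiv:2004.09054.

\bibitem{SW89}
N.~Santoro and P.~Widmayer.
Time is not a healer. In \emph{Proc. STACS}, 1989.

\bibitem{SV14}
L.~Su and N.~Vaidya.
Reaching approximate Byzantine consensus with multi-hop communication. arXiv:1411.5282, 2014.

\bibitem{TV15}
L.~Tseng and N.~Vaidya.
Fault-tolerant consensus in directed graphs. In \emph{Proc. PODC}, 2015. See also arXiv:1208.5075.

\bibitem{Vai14}
N.~Vaidya.
Iterative Byzantine vector consensus in incomplete graphs. arXiv:1307.2483, 2013.

\bibitem{VTL12}
N.~Vaidya, L.~Tseng, and G.~Liang.
Iterative approximate Byzantine consensus in arbitrary directed graphs.
In \emph{Proc. PODC}, 2012. arXiv:1201.4183.

\bibitem{ZT24}
Q.~Zhang and L.~Tseng.
Fault-tolerant consensus in anonymous dynamic network. arXiv:2405.03017, 2024.

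\end{thebibliography}

\end{document}
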